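# A SHORT PROOF OF CORRECTED CONVERSE DUALITY FOR MULTIOBJECTIVE FRACTIONAL VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We revisit the Mond–Weir duality theorems of [1]. The converse duality theorem is false as printed, even for convex data. We prove a corrected version by one application of the implicit function theorem, without Fritz John conditions. In this version the closed range hypothesis concerns the derivative with respect to the trajectory, and the second order hypothesis and the constraint $\mu^Th\geqq0$ are integrated. Weak and strong duality are proved under the invexity and constraint qualification assumptions of [1].

## 1. Introduction

Duality for variational problems goes back to Mond and Hanson [9] and was extended to invex functionals in [8]. The paper [1] treats a multiobjective fractional problem with a dual of Mond–Weir type [10]. Its principal result is a converse duality theorem. The proof follows the Fritz John approach of Craven and Mond [3]: it introduces six multipliers for the dual problem, takes the infinite dimensional ones to be piecewise smooth functions, and analyses the resulting system.

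Such multipliers need not exist, and the printed theorem is false (Example 1). **We therefore prove a corrected converse theorem, not the printed one.** Remark 1 lists every change. The proof is direct: if a dual trajectory violates a primal constraint, or if the two objective values differ, we construct a better dual point.

Following a stationary point as the multipliers vary is an old idea in finite dimensional converse duality ([4], [5], [7]). We combine it with the isoperimetric device of adjusting one scalar multiplier to hold an integral constant. Our proofs of weak and strong duality are the standard ones, written without the auxiliary nonfractional problem of [1].

## 2. Notations and Preliminaries

For vectors, $\leqq$ and $<$ are componentwise, and $x\le y$ means $x\leqq y$ and $x\ne y$. Products such as $vg$ are componentwise.

Let $I=[a,b]$. A *trajectory* is a continuous, piecewise $C^1$ function $x:I\to R^n$ with $x(a)=\alpha$ and $x(b)=\beta$. Pointwise relations are required away from the finitely many break points. Let $f,g$ (with values in $R^p$) and $h$ (with values in $R^m$) be $C^1$ functions of $(t,x,\dot x)$, with $f\geqq0$ and $g>0$. Put
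$$F(x)=\int_a^b f\,dt,\qquad G(x)=\int_a^b g\,dt,\qquad q_i=F_i/G_i .$$
The primal problem is

**(FVP)** Minimize $q(x)$ over the set $X$ of trajectories with $h(t,x,\dot x)\leqq0$.

A point $x^*\in X$ is *efficient* if no $x\in X$ has $q(x)\le q(x^*)$. For a maximization problem the inequality is reversed.

For a scalar functional $K(x)=\int_a^b k(t,x,\dot x)\,dt$, write
$$K'(x)z=\int_a^b(k_x^Tz+k_{\dot x}^T\dot z)\,dt,\qquad \nabla K(x)=k_{\dot x}-\int_a^t k_x\quad\text{modulo constants}.$$
Thus $\nabla K(x)=0$ is the Euler equation $k_x=Dk_{\dot x}$. If $z(a)=z(b)=0$, integration by parts gives
$$K'(x)z=\langle\nabla K(x),z\rangle,\qquad\text{where }\ \langle y,z\rangle=\int_a^b y^T\dot z\,dt. \tag{1}$$

Given $\tau,v\in R^p$ and a piecewise smooth $\mu:I\to R^m$, set
$$P(x)=\tau^T\big(F(x)-vG(x)\big),\qquad H(x)=\int_a^b\mu^Th(t,x,\dot x)\,dt .$$
The dual problem of [1] is

**(FVD)** Maximize $v$ over $(u,\tau,\mu,v)$, where $u$ is a trajectory and
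$$\nabla(P+H)(u)=0,\quad P(u)\geqq0,\quad \mu^Th(t,u,\dot u)\geqq0,\quad \tau>0,\quad\mu\geqq0 .$$

Let **(FVD′)** be the same problem with $\mu^Th\geqq0$ replaced by $H(u)\geqq0$. The two feasible sets are denoted by $Y\subset Y'$.

**Definition 1.** Let $\eta(t,x,u)$ satisfy $\eta(t,x,x)=0$. We also write $\eta$ for $t\mapsto\eta(t,x(t),u(t))$, which is assumed continuous and piecewise $C^1$. The functional $K$ is *pseudo-invex* at $u$ if, for all trajectories $x$,
$$K'(u)\eta\geqq0\ \Longrightarrow\ K(x)\geqq K(u).$$
It is *quasi-invex* at $u$ if, for all trajectories $x$,
$$K(x)\leqq K(u)\ \Longrightarrow\ K'(u)\eta\leqq0 .$$
The word *strictly* means that the concluding inequality is strict when $x\ne u$.

**Definition 2.** A point of $Y'$ satisfies **(C)** if, at $u$ and for a common $\eta$, one of the two invexity assumptions of [1] holds:

- $P$ is quasi-invex and $H$ is strictly pseudo-invex;
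- $P$ is pseudo-invex and $H$ is strictly quasi-invex.

## 3. Duality Theorems

**Theorem 1 (Weak Duality).** *If $x\in X$ and $(u,\tau,\mu,v)\in Y'$ satisfies (C), then $q(x)\not\le v$.*

*Proof.* If $q(x)\le v$, then $P(x)<0\leqq P(u)$, so $x\neq u$. Also $H(x)\leqq0\leqq H(u)$. Either alternative in (C) gives $P'(u)\eta\leqq0$ and $H'(u)\eta<0$. But $\eta$ vanishes at $a$ and $b$, so these two numbers have sum zero by (1). □

Given $x^*\in X$, let (FVP$_k$) be the problem of minimizing $q_k$ over $X$ subject to $q_i(x)\leqq q_i(x^*)$ for $i\ne k$ (see [2]). The strong duality theorem of [1] assumes an unspecified *constraint qualification* for each of these scalar problems. As usual, this means a condition ensuring the Kuhn–Tucker rule: if $x^*$ solves (FVP$_k$), there are $\lambda^k\geqq0$ in $R^p$ with $\lambda^k_k=1$ and a piecewise smooth $\mu^k\geqq0$ such that
$$\nabla\Big((\lambda^k)^Tq+\int_a^b(\mu^k)^Th\,dt\Big)(x^*)=0,\qquad(\mu^k)^Th(t,x^*,\dot x^*)=0. \tag{2}$$
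Here $\nabla q_i=(\nabla F_i-q_i\nabla G_i)/G_i$.

**Theorem 2 (Strong Duality).** *Let $x^*$ be efficient for (FVP) and satisfy a constraint qualification for every (FVP$_k$). Then $(x^*,\tau,\mu,q(x^*))\in Y$ for some $\tau,\mu$. This point is efficient for (FVD) if (C) holds on $Y$, and for (FVD′) if (C) holds on $Y'$.*

*Proof.* By efficiency, $x^*$ solves every (FVP$_k$). Following the familiar argument of [6], add the relations (2) over $k$ and put
$$v=q(x^*),\qquad\tau_i=\sum_k\lambda_i^k/G_i(x^*)>0,\qquad\mu=\sum_k\mu^k .$$
Then $\nabla(P+H)(x^*)=0$, $P(x^*)=0$ and $\mu^Th=0$, so the point lies in $Y$. Theorem 1 excludes a better dual point. □

For the converse, let $f,g,h$ be $C^2$ and fix $(u,\tau,\mu,v)\in Y'$. Fix a partition of $I$ on whose closed pieces $u$ and $\mu$ are $C^1$. Let $B$ be the space of $R^n$-valued functions continuous on each closed piece, with the supremum norm. We use the Banach spaces
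$$Z=\{z\text{ continuous}:\dot z\in B,\ z(a)=z(b)=0\},\qquad A=B/\{\text{constants}\},$$
with $\|z\|=\|\dot z\|_\infty$ on $Z$.

The second derivatives of $f,g,h$ are uniformly continuous on compact sets. Hence $z\mapsto\nabla K(u+z)$ is a $C^1$ map from $Z$ to $A$ for each integral functional $K$ used below. Let $J:Z\to A$ be its derivative at $0$ for $K=P+H$. If $\ell=\tau^T(f-vg)+\mu^Th$, and $M=\ell_{\dot x\dot x}$, $S=\ell_{\dot xx}$, $N=\ell_{xx}$ along $u$, then
$$Jz=M\dot z+Sz-\int_a^t(S^T\dot z+Nz),$$
$$\langle Jz,z\rangle=\int_a^b(\dot z^TM\dot z+2\dot z^TSz+z^TNz)\,dt .$$
These are the linearized Euler operator and the second variation.

**Lemma 1.** *Suppose that $\langle Jz,z\rangle\ne0$ for all nonzero $z\in Z$. Then the following are equivalent: (i) $J$ has closed range; (ii) $M$ is nonsingular throughout each closed piece; (iii) $J$ is an isomorphism.*

*Proof.* The hypothesis makes $J$ injective, and (iii) clearly implies (i).

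Under (i), $J$ is bounded below. Suppose that $M(t_0)\xi=0$ with $|\xi|=1$. Take $z=\varphi\xi$, where $\|\dot\varphi\|_\infty=1$ and the support of $\varphi$ shrinks to $t_0$ inside the relevant piece. Then $\|z\|=1$ and $Jz\to0$, a contradiction. This proves (ii).

Under (ii), given $y\in B$ and $c\in R^n$, solve the linear initial value problem
$$M\dot z+Sz=\pi+y,\qquad\dot\pi=S^T\dot z+Nz,\qquad z(a)=0,\quad\pi(a)=c .$$
If $z(b)=0$, then $Jz=y$ in $A$. For $y=0$, this forces $z=0$ and hence $c=0$. So for any $y$ the affine map $c\mapsto z(b)$ of $R^n$ has injective linear part, and therefore takes the value $0$. This proves (iii). □

**Theorem 3 (Converse Duality).** *Let $(u,\tau,\mu,v)$ be efficient for (FVD′). Suppose that*

I. *$J$ has closed range;*

II. *$f,g,h$ are $C^2$;*

III. *$\nabla P(u)\ne0$;*

IV. *$z\in Z$ and $\langle Jz,z\rangle=0$ imply $z=0$.*

*Then $u\in X$ and $q(u)=v$. If this dual point satisfies (C), then $u$ is efficient for (FVP).*

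*Proof.* Suppose that $q(u)\ne v$ or $u\notin X$. Then there are $\sigma\in R^p$ and a smooth $\nu\geqq0$ such that
$$\kappa:=\sigma^T\big(F(u)-vG(u)\big)+\int_a^b\nu^Th(t,u,\dot u)\,dt-\tau^TG(u)>0 .$$
In the first case, take $\nu=0$ and $\sigma$ a large multiple of $F(u)-vG(u)$. In the second, take $\sigma=0$ and $\nu$ a large bump in a component where $h$ is positive. With $e=(1,\dots,1)$, put
$$P_s=(\tau+s\sigma)^T\big(F-(v+se)G\big),\qquad H_s=\int_a^b(\mu+s\nu)^Th\,dt .$$
Consider the following equations for $x\in u+Z$ and $r\in R$:
$$\nabla(P_s+rH_s)(x)=0,\qquad H_s(x)=H(u). \tag{3}$$
For $s=0$ they are solved by $(u,1)$, and their derivative in $(x,r)$ there is
$$(z,\rho)\longmapsto\big(Jz+\rho\nabla H(u),\ H'(u)z\big).$$

This derivative is invertible. Indeed, by Lemma 1 and III,
$$w=J^{-1}\nabla H(u)=-J^{-1}\nabla P(u)\ne0,$$
so $H'(u)w=\langle Jw,w\rangle\ne0$ by IV. Prescribing the first component to be $y$ gives $z=J^{-1}y-\rho w$, and the second component then determines $\rho$ uniquely.

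The implicit function theorem now gives a $C^1$ curve $(x_s,r_s)$ of solutions of (3) through $(u,1)$. Since $H_s(x_s)$ is constant and $P+H$ is stationary at $u$,
$$\frac d{ds}\Big|_{0}P_s(x_s)=\frac d{ds}\Big|_{0}(P_s+H_s)(x_s)=\frac d{ds}\Big|_{0}(P_s+H_s)(u)=\kappa>0 .$$
For small $s>0$ we therefore have $P_s(x_s)>P(u)\geqq0$, as well as $r_s>0$ and $\tau+s\sigma>0$. Together with (3), this shows that
$$\big(x_s,\ \tau+s\sigma,\ r_s(\mu+s\nu),\ v+se\big)\in Y',$$
contrary to efficiency. Hence $u\in X$ and $q(u)=v$. The last assertion follows from Theorem 1. □

**Remark 1.** Hypothesis II is that of [1, Theorem 4]. Hypothesis III is weaker than the linear independence assumed there, since $\tau>0$. Condition (C) is missing from that statement but is used in the last step of its proof. There are three further differences.

(a) In [1], closed range is required of the derivative $\psi'$ of the Euler expression with respect to all of $(u,\mu,\tau,v)$. We require it of the derivative with respect to $u$. Example 1 shows that the original condition does not suffice.

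(b) We use (FVD′). The proof in [1] also treats $\mu^Th\geqq0$ as one scalar constraint, since it assigns it a single real multiplier. Example 2 shows that Theorem 3 fails for the pointwise constraint.

(c) Our IV is integrated and concerns only variations vanishing at the endpoints. Equation (4) of [1] expresses stationarity in the constant vector $\tau$, so it holds only after integration. The computation there consequently yields only an integrated identity. Moreover, without endpoint conditions IV fails whenever $M$ is nonsingular, because every nonzero solution of the linearized Euler equation violates it.

**Remark 2.** The hypotheses of Theorem 3 can be met. On $[0,1]$ with zero boundary values, take $f=e^x+\dot x^2$, $g=1$ and $h=e^{-x}-1$. By convexity, every point of $Y'$ satisfies
$$\tau(1-v)=(P+H)(0)\geqq(P+H)(u)\geqq0 .$$
So $(0,1,1,1)\in Y'$ is efficient. It satisfies I–IV and (C), with $M=N=2$, $S=0$ and $\eta=x-u$.

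In both examples below, $I=[0,1]$, $p=m=1$, and the boundary values are zero.

**Example 1 (Theorem 4 of [1] is false).** Let $n=1$ and
$$f=(1+t)e^x,\qquad g=e^x,\qquad h=e^{-x}-1 .$$
The Euler equation is
$$\theta:=\tau(1+t-v)e^u-\mu e^{-u}=0 .$$
Since $\mu\geqq0$, letting $t\to0$ gives $v\leqq1$ on $Y'$. Then $1+t-v$ and $\mu$ are positive for $t>0$. Hence $P$ and $H$ are strictly convex, and (C) holds on all of $Y'$ with $\eta=x-u$.

The point
$$u=t(t-1),\qquad\tau=v=1,\qquad\mu=te^{2u}$$
lies in $Y$, so it is efficient for both duals. It satisfies all four printed hypotheses:

- Take the target space of $\psi$, which [1] leaves unspecified, to be the space of multipliers $\mu$. Then $\psi'$ is onto, because $\theta_\mu=-e^{-u}$.
- The data are smooth.
- The single function in the independence hypothesis is $te^u\not\equiv0$.
- We have $\theta_{\dot x}=\theta_{\ddot x}=0$ and $\theta_x=2te^u$. Thus $z\equiv0$ whenever $\theta_xz^2$ vanishes identically or has integral zero.

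Nevertheless $h(t,u,\dot u)>0$ on $(0,1)$, so $u$ is not even feasible for (FVP). The bound $v\leqq1$ comes from the Euler equation at $t=0$ alone. The corresponding multiplier is a point mass, which the proof in [1] does not allow for.

The zero of $\theta_x$ at $t=0$ is inessential. After adding $x^2$ to $f$, the point $u=t(t-1)/4$, $\tau=v=1$, $\mu=(te^u+2u)e^u$ is again a counterexample satisfying (C), now with $\theta_x\geqq2$.

**Example 2 (Theorem 3 fails for (FVD)).** Let $n=2$ and
$$f=e^{x_1}+e^{x_2}+\dot x_2^2+2x_2^2,\qquad g=e^{x_2},\qquad h=e^{\dot x_1}-1-x_2^2 .$$
At any point of $Y$, the first Euler equation $D(\mu e^{\dot u_1})=\tau e^{u_1}$ gives $\mu>0$ for $t>0$. The pointwise constraint then gives $e^{\dot u_1}\geqq1+u_2^2$, and the boundary conditions force $u=0$. The second Euler equation now gives $v=1$. Hence the feasible point $(0,1,1+t,1)$ is efficient for (FVD).

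At this point $M=\operatorname{diag}(1+t,2)$, $P'(0)z=\int_0^1z_1\,dt$, and
$$\langle Jz,z\rangle=\int_0^1\big(z_1^2+(1+t)\dot z_1^2+2(1-t)z_2^2+2\dot z_2^2\big)dt ,$$
so I–IV hold. Take $\eta=(x_1-u_1+2(x_2-u_2)^2,\,0)$. For trajectories $x\ne0$, the inequality $e^s>1+s$ for $s\ne0$ and integration by parts give
$$P(x)-P(0)\geqq\int_0^1(x_1+2x_2^2)\,dt=P'(0)\eta,$$
$$H(x)-H(0)>-\int_0^1(x_1+2x_2^2)\,dt=H'(0)\eta .$$
Thus (C) holds too. However, $x=(0,\varepsilon t(1-t))$ lies in $X$, and
$$F(x)-2G(x)=-\varepsilon/6+O(\varepsilon^2).$$
So $q(x)<2=q(0)$ for small $\varepsilon>0$, and $u=0$ is not efficient for (FVP).
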